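# A Short Proof of the Approximation Scheme for the Bethe Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara showed that approximating the log Bethe partition function of a binary pairwise model to within $\epsilon$ reduces to MAP inference with $O(nmW/\epsilon)$ labels in total. For attractive models this gives a fully polynomial-time approximation scheme (FPTAS) on any graph. Their proof rests on formulas for the gradient and Hessian of the Bethe free energy. We obtain the same theorem, with the same bounds, from one observation: apart from a singleton entropy, the cost of an edge is the upper envelope of a one-parameter family of planes. The slopes of the planes in one variable are bounded, which gives the mesh. They are also monotone in the parameter, which gives submodularity. The edge cost is never differentiated.

## 1 INTRODUCTION

A Markov random field (MRF) specifies a probability distribution up to a normalizing constant $Z$, the partition function, which is intractable in general. A common substitute is the Bethe partition function $Z_B$, defined by $\log Z_B=-\min\mathcal F$, where $\mathcal F$ is the Bethe free energy. Fixed points of belief propagation correspond to stationary points of $\mathcal F$ (Yedidia et al., 2005). But $\mathcal F$ need not be convex, so a fixed point need not give $Z_B$.

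Weller and Jebara (2014) approach the global minimum of a binary pairwise model by restricting each singleton marginal to a finite set. They prove that small sets suffice for any model. They also show that a graph cut solves the restricted problem when the model is attractive. This paper gives a short, self-contained proof of both facts.

### 1.1 Contribution and Summary

Consider a model with $n$ variables, $m$ edges and edge weights $|W_{ij}|\le W$. A *mesh* is a product $\mathcal M=\prod_i\mathcal M_i$ of finite subsets of $[0,1]$, and its size is $N=\sum_i|\mathcal M_i|$. The remaining definitions are in §2.

**Theorem 1** (Weller and Jebara, 2014). *Let $\epsilon>0$, and consider a binary pairwise MRF with any topology and any singleton potentials.*

*(a) There is an explicit mesh with*
$$N\le n+\frac n\epsilon\sum_{(i,j)\in\mathcal E}|W_{ij}|\qquad\text{and}\qquad \log Z_B-\epsilon\le-\min_{q\in\mathcal M}\mathcal F(q)\le\log Z_B .$$
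*Minimizing $\mathcal F$ over $\mathcal M$ is a multi-label MAP problem on the original graph, and each of its costs is computable in $O(1)$ operations.*

*(b) If the model is attractive, this problem can be solved in $O(N^3)$ operations. This gives an FPTAS for $\log Z_B$, with runtime $O(\epsilon^{-3}n^3m^3W^3)$ in the nontrivial range $\epsilon\le mW$.*

As in the original result, the runtime is polynomial in $n$, $1/\epsilon$ and $W$. We count real arithmetic operations and evaluations of elementary functions at unit cost.

In §3 we prove the envelope formula, read off its two consequences, and construct the mesh. In §4 we give the standard reduction to minimum cut. Beyond elementary calculus, we use only the nonnegativity of relative entropy and a cubic-time minimum cut algorithm.

#### 1.1.1 Outline of the algorithm

1. For each variable, form the interval $J_i$ of §3.2.
2. Divide it into $N_i$ equal pieces, with $N_i$ given by (7), and keep their midpoints.
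3. Tabulate the costs and solve the MAP problem, by one minimum cut if the model is attractive.

This is essentially the "simple method" of Weller and Jebara. Our contribution is the analysis.

### 1.2 Related work

The original proof has two separate parts.

- **The mesh bound** starts from the quadratic equation for the optimal pairwise marginal and the gradient formula of Welling and Teh (2001). It then uses a correlation inequality, two variable-flipping transformations and bounds on the location of stationary points.
- **Submodularity** is imported from Weller and Jebara (2013), who build on Korč et al. (2012). They implicitly differentiate a dual problem with three multipliers, invert a $3\times3$ matrix, and determine the signs of its determinant and a cofactor. A limiting argument then passes from the Hessian to finite rectangles and to the boundary.

Lemmas 2–4 below replace both parts. Among later papers, Weller (2015) treats other entropy approximations, and Leisenberger et al. (2024) study convexity through the same Hessian. Koehler (2019) shows that belief propagation itself reaches the optimum of a ferromagnetic Ising model, but requires all external fields to have the same sign. We know of no earlier simplification of the proof of Theorem 1.

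Our tools are classical. Lemma 2 is the two-point case of the semi-dual formula for entropic optimal transport (see Cuturi and Peyré, 2018), and Lagrange duality for a Bethe edge already appears in Korč et al. (2012). The exchange in Lemma 3(ii) is an instance of Topkis's (1978) argument that optimizing out a variable preserves submodularity. A close relative is the fact that a supermodular function on $\mathbb R^2$ has a submodular conjugate (see Hiew et al., 2023, Proposition 3.3). The cut construction follows Ishikawa (2003) and Schlesinger and Flach (2006). What we add is the observation that the dual with a *single* multiplier displays both of the properties that Theorem 1 needs. All of these steps are proved below.

## 2 NOTATION & PRELIMINARIES

A binary pairwise MRF on a graph $(\mathcal V,\mathcal E)$ is a distribution on $\{0,1\}^n$ of the form
$$p(x)\propto\exp\Big(\sum_{i\in\mathcal V}\theta_ix_i+\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j\Big).$$
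It is *attractive* if every $W_{ij}\ge0$. We write $\mathsf N(i)$ for the set of neighbors of $i$.

Let $H(p)=-p\log p-(1-p)\log(1-p)$, with $0\log0=0$. Let $\lambda(t)=\log(1+e^t)$ and $\sigma(t)=\lambda'(t)=1/(1+e^{-t})$. Note that $-H'=\sigma^{-1}$ on $(0,1)$. The relative entropy of a Bernoulli$(p)$ law with respect to a Bernoulli$(\sigma(t))$ law is
$$K(p,t)=\lambda(t)-tp-H(p)\ \ge 0,\qquad\text{with equality when }p=\sigma(t).\tag{1}$$

### 2.1 The Bethe free energy

A point of the local polytope consists of numbers $q_i\in[0,1]$ and, for each edge, a law $\mu_{ij}$ on $\{0,1\}^2$ with means $q_i,q_j$. Its Bethe entropy is $\sum_iH(q_i)-\sum_{(i,j)}I(\mu_{ij})$, where $I$ denotes mutual information. Its Bethe free energy is the expected energy $-\sum_i\theta_iq_i-\sum_{(i,j)}W_{ij}\mu_{ij}(1,1)$ minus this entropy.

For fixed $q$, the laws $\mu_{ij}$ can be optimized separately. Hence $-\log Z_B=\min_{q\in[0,1]^n}\mathcal F(q)$, where
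$$\mathcal F(q)=\sum_{i\in\mathcal V}\big(-\theta_iq_i-H(q_i)\big)+\sum_{(i,j)\in\mathcal E}g_{W_{ij}}(q_i,q_j),\tag{2}$$
$$g_w(x,y)=\min\big\{I(X;Y)-w\,\mathbb E[XY]\big\}.\tag{3}$$
The minimum in (3) is over joint laws of binary variables with $\mathbb EX=x$ and $\mathbb EY=y$. The *edge cost* $g_w$ is symmetric in its two arguments.

### 2.2 Slopes and submodularity

The *slopes* of a function $\phi$ of one variable are its difference quotients $(\phi(x')-\phi(x))/(x'-x)$ for $x<x'$. A function $g$ of two variables is *submodular* if
$$g(x,y)+g(x',y')\le g(x,y')+g(x',y)\qquad\text{whenever }x\le x',\ y\le y'.$$
Adding a function of just one of the variables does not affect this property.

## 3 THE ENVELOPE APPROACH

### 3.1 A single edge

Fix $w\in\mathbb R$. For each $b\in\mathbb R$, define the plane
$$\ell_b(x,y)=by-s(b)\,x-\lambda(b),\qquad\text{where}\quad s(b)=\lambda(b+w)-\lambda(b)=\int_0^w\sigma(b+t)\,dt.\tag{4}$$

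**Lemma 2** (Envelope formula). *For all $x,y\in[0,1]$,*
$$g_w(x,y)=H(y)+\sup_{b\in\mathbb R}\ell_b(x,y).$$

*Proof.* Describe a joint law in (3) by the conditional probabilities $p_a=\Pr(Y=1\mid X=a)$. These range over all $p_0,p_1\in[0,1]$ with $(1-x)p_0+xp_1=y$. We have $I(X;Y)=H(y)-(1-x)H(p_0)-xH(p_1)$ and $\mathbb E[XY]=xp_1$. So by (1) and (4), for every $b$,
$$I(X;Y)-w\,\mathbb E[XY]=H(y)+\ell_b(x,y)+\big[(1-x)K(p_0,b)+xK(p_1,b+w)\big].$$
The bracket is nonnegative, which proves "$\ge$".

If $0<y<1$, the intermediate value theorem gives a $b$ with
$$(1-x)\,\sigma(b)+x\,\sigma(b+w)=y.\tag{5}$$
Then $p_0=\sigma(b)$, $p_1=\sigma(b+w)$ is feasible and makes the bracket zero. This proves "$\le$", and shows that this $b$ attains the supremum. If $y=0$ or $y=1$, take $p_0=p_1=y$. The bracket then tends to zero as $b\to-\infty$ or $b\to+\infty$ respectively. ∎

**Lemma 3** (Slopes and submodularity).

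*(i) In either variable, all slopes of $g_w$ lie between $0$ and $-w$.*

*(ii) If $w\ge0$, then $g_w$ is submodular on $[0,1]^2$.*

*Proof.* (i) Since $0<\sigma<1$, the integral in (4) lies between $0$ and $w$. So every plane has its slope in $x$ between $0$ and $-w$, and these bounds pass to the supremum. The claim for $y$ follows by symmetry.

(ii) Let $x\le x'$ and $y\le y'$. For arbitrary $b,b'$, consider the sum $\ell_b(x,y)+\ell_{b'}(x',y')$.

- If $b\ge b'$, exchanging $y$ and $y'$ raises the sum by $(b-b')(y'-y)\ge0$.
- If $b<b'$, exchanging $x$ and $x'$ raises it by $(s(b')-s(b))(x'-x)\ge0$. Here we use that $s$ is nondecreasing when $w\ge0$, which is clear from (4).

In either case the new sum evaluates one plane at $(x,y')$ and the other at $(x',y)$. Writing $G=\sup_b\ell_b$, we get
$$\ell_b(x,y)+\ell_{b'}(x',y')\le G(x,y')+G(x',y).$$
Taking the supremum over $b$ and $b'$ shows that $G$ is submodular. Hence so is $g_w(x,y)=H(y)+G(x,y)$. ∎

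### 3.2 The mesh

For each variable, set
$$\theta_i^-=\theta_i+\sum_{j\in\mathsf N(i)}\min(W_{ij},0),\qquad\theta_i^+=\theta_i+\sum_{j\in\mathsf N(i)}\max(W_{ij},0),$$
and let $D_i=\theta_i^+-\theta_i^-=\sum_{j\in\mathsf N(i)}|W_{ij}|$. The interval $J_i=[\sigma(\theta_i^-),\sigma(\theta_i^+)]$ has length $S_i\le1$. Divide it into $N_i$ equal pieces, and let $\mathcal M_i$ be the set of their midpoints.

**Lemma 4** (Rounding). *For every $q\in[0,1]^n$ there is a $q^*\in\mathcal M$ with*
$$\mathcal F(q^*)\le\mathcal F(q)+\sum_i\frac{D_iS_i}{2N_i}.$$

*Proof.* View $\mathcal F$ as a function of $q_i$, with the other coordinates fixed anywhere in $[0,1]$. In (2), apply the mean value theorem to $-H$ and Lemma 3(i) to the edges at $i$. This shows that the slope of $\mathcal F$ between any $x<x'$ equals
$$\sigma^{-1}(z)-t\qquad\text{for some }z\in(x,x')\text{ and }t\in[\theta_i^-,\theta_i^+].\tag{6}$$
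So slopes are negative to the left of $J_i$, positive to its right, and at most $D_i$ in absolute value within it.

Moving $q_i$ to the nearest point of $J_i$ therefore does not increase $\mathcal F$. Moving it on to the nearest midpoint costs at most $D_i\cdot S_i/(2N_i)$. Do this for each coordinate in turn. ∎

*Proof of Theorem 1(a).* Take
$$N_i=1+\Big\lfloor\frac{nD_i}{2\epsilon}\Big\rfloor .\tag{7}$$
Each term of the sum in Lemma 4 is then at most $\epsilon/n$. Rounding a global minimizer gives $\min\mathcal F\le\min_{\mathcal M}\mathcal F\le\min\mathcal F+\epsilon$. The bound on $N$ follows from $\sum_iD_i=2\sum_{(i,j)}|W_{ij}|$.

By (2), minimizing $\mathcal F$ over $\mathcal M$ is a pairwise MAP problem on $(\mathcal V,\mathcal E)$ with label sets $\mathcal M_i$. All labels lie in $(0,1)$, so each edge cost equals $H(y)+\ell_b(x,y)$ with $b$ given by (5). Clearing denominators turns (5) into a quadratic equation in $e^b$, so each cost takes $O(1)$ operations. ∎

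## 4 SOLVING THE MULTI-LABEL MAP PROBLEM

We use the fact that a minimum source–sink cut in a directed network with $r$ nodes and nonnegative capacities can be found in $O(r^3)$ operations (Goldberg and Tarjan, 1988). The reduction is standard, and is included for completeness.

*Proof of Theorem 1(b).* List $\mathcal M_i$ as $t_{i,0}<\dots<t_{i,N_i-1}$. Encode $q_i$ by the bits $z_{i,k}=\mathbf 1[q_i\ge t_{i,k}]$ for $1\le k<N_i$. Any function of $q_i$ alone is affine in these bits. Telescoping in both variables, the cost $g=g_{W_{ij}}$ of an edge is an affine function of the bits minus $\sum_{k,l}c_{kl}\,z_{i,k}z_{j,l}$, where
$$c_{kl}=g(t_{i,k},t_{j,l-1})+g(t_{i,k-1},t_{j,l})-g(t_{i,k},t_{j,l})-g(t_{i,k-1},t_{j,l-1}).$$
By Lemma 3(ii), $c_{kl}\ge0$. Index the bits by $u,v$ and use $-z_uz_v=z_u(1-z_v)-z_u$. On the mesh we obtain
$$\mathcal F=\text{const}+\sum_ua_uz_u+\sum_{u,v}c_{uv}\,z_u(1-z_v),\qquad c_{uv}\ge0 .$$

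Form a network with a source, a sink and one node per bit, where $z_u=1$ means that $u$ is on the source side. Add the following arcs:

- $u\to v$ with capacity $c_{uv}$;
- $u\to\text{sink}$ with capacity $a_u$ if $a_u>0$, and $\text{source}\to u$ with capacity $-a_u$ otherwise;
- $(i,k+1)\to(i,k)$ with infinite capacity, which forces $z_{i,k+1}\le z_{i,k}$.

Finite cuts correspond exactly to mesh points, and their capacities equal $\mathcal F$ up to a common constant. The network has $N-n+2$ nodes and is built in $O(N^2)$ operations. So the optimum is found in $O(N^3)$ operations.

If $\epsilon\le mW$, then $N\le2nmW/\epsilon$, which gives the stated runtime. If $\epsilon>mW$, no search is needed. Indeed $g_w(0,y)=0$, so by Lemma 3(i) the value of $g_w$ always lies between $0$ and $-w$. The point $q_i=\sigma(\theta_i)$ minimizes the singleton terms in (2), and is therefore within $mW$ of optimal. ∎

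## 5 DISCUSSION & FUTURE WORK

Both halves of Theorem 1 come from the function $s$, which is the belief propagation update across an edge, written in log-odds. Its boundedness gives the mesh and its monotonicity gives the cut. The envelope formula holds for either sign of $w$ and on the closed square. This is why the proof needs no flipping of variables, no analysis of stationary points and no smoothness of the edge cost.

The practical refinements of Weller and Jebara (2014) remain available. Put $R=\sum_j\sqrt{S_jD_j}$ and take $N_i=1+\lfloor R\sqrt{S_iD_i}/(2\epsilon)\rfloor$ in Lemma 4. The error is again at most $\epsilon$, and $N\le n+R^2/(2\epsilon)$, which recovers their "minsum" bound. The narrower slope bounds behind their adaptive meshes are derived in the Appendix.

For variables with more than two states, the edge cost has a similar envelope formula with a vector parameter $b$. The exchange in Lemma 3(ii) uses that any two parameters are comparable, so it does not carry over directly. It would be interesting to know which multi-label interactions admit a substitute.

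## APPENDIX: NARROWER SLOPE BOUNDS

This material is not needed for Theorem 1. Suppose that $q$ is confined to a box $\prod_i[A_i,1-B_i]\subset(0,1)^n$. We show that the range of $t$ in (6) can be reduced.

Take an edge with $w=W_{ij}>0$, and put $\alpha=e^w-1$. Let $b$ solve (5), so that $p_0=\sigma(b)\le y\le p_1=\sigma(b+w)$. Direct substitution gives
$$e^{s(b)}=1+\alpha p_0,\qquad e^{w-s(b)}=1+\alpha(1-p_1),\qquad p_1-p_0=\alpha p_0(1-p_1).$$
Consequently
$$y-p_0=x(p_1-p_0)\le\alpha x(1-y)\,p_0,\qquad p_1-y=(1-x)(p_1-p_0)\le\alpha(1-x)y\,(1-p_1).$$
Solve these for $p_0$ and $1-p_1$, and use $x\in[A_i,1-B_i]$ and $y\in[A_j,1-B_j]$. This gives $\log L_{ij}\le s(b)\le w-\log U_{ij}$, where
$$L_{ij}=1+\frac{\alpha A_j}{1+\alpha(1-B_i)(1-A_j)},\qquad U_{ij}=1+\frac{\alpha B_j}{1+\alpha(1-A_i)(1-B_j)}.$$

If $b$ and $b'$ attain the supremum in Lemma 2 at $(x,y)$ and $(x',y)$, then the slope of $g_w$ between these points lies between $-s(b)$ and $-s(b')$. It therefore lies in $[-w+\log U_{ij},\,-\log L_{ij}]$.

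For $w<0$, replacing $Y$ by $1-Y$ in (3) gives $g_w(x,y)=g_{|w|}(x,1-y)+|w|x$. The slope then lies in $[\log U_{ij},\,|w|-\log L_{ij}]$, where now $\alpha=e^{|w|}-1$ and $A_j,B_j$ are interchanged.

Summing over the edges at $i$, we find that within the box (6) holds with
$$\theta_i^-+\sum_{j\in\mathsf N(i)}\log L_{ij}\ \le\ t\ \le\ \theta_i^+-\sum_{j\in\mathsf N(i)}\log U_{ij}.$$
This is the refined derivative bound of Weller and Jebara (2014, §3), stated for slopes.
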